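\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}

\title{A Short Proof of the Variance Bounds for Multilevel\\
Sequential Monte Carlo Normalizing Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits the relative variance bounds of Del Moral, Jasra, Law and Zhou for two
multilevel sequential Monte Carlo (SMC) estimators of a ratio of normalizing constants.
Both bounds are derived from one elementary martingale inequality, which also supplies the
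moment estimate needed to apply it. The proof is self-contained and requires neither a
coalescent expansion nor covariance estimates between levels. The resulting bounds are sharper
than the original ones, and they remove a logarithmic factor from the cost bound for each estimator.
\end{abstract}

\section{Introduction}

Bayesian inference for a continuum model, such as a partial differential equation, is carried out
on discretizations of that model, and finer discretizations are more expensive. Comparing two
models additionally requires their normalizing constants. One would like to estimate these
while doing most of the simulation at coarse resolutions.

Let $(E,\mathcal{E})$ be a measurable space carrying a finite non-zero measure $du$. The
discretization at level $l\geq 0$, with mesh size $h_l\downarrow 0$, is described by a
function $\kappa_l>0$ that can be evaluated point-wise, and by the probability measure
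$$
\eta_l(du)=\frac{\kappa_l(u)}{Z_l}\,du,\qquad Z_l=\int_E\kappa_l(u)\,du .
$$
The quantity to be estimated is $Z_L/Z_0$ for a large $L$.

Multilevel Monte Carlo \cite{giles:08,giles:15,heinrich:01} saves work by using fewer samples
as the level increases. It was combined with SMC samplers \cite{delm:06} in \cite{besk:17}.
Del Moral, Jasra, Law and Zhou \cite{djlz} studied two unbiased estimators of $Z_L/Z_0$ for
this algorithm: the usual product estimator, and a telescoping one which they introduced. Their main
results \cite[Theorems 1 and 2]{djlz} bound the relative variances in terms of the
discrepancies between successive levels. The proofs rest on the coalescent expansion of
\cite{cdg:11}, adapted to varying sample sizes. For the first estimator this is combined with
the exact variance formula of \cite[Proposition 2.3]{schweizer:12} and an inductive perturbation
estimate for the Feynman-Kac semi-group. For the second it is combined with two lemmas on
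covariances. The ensuing cost bounds exceed the usual multilevel ones by a logarithmic
factor, which reappears in \cite[Corollary 3.2]{dili}. The canonical cost has since been
obtained for a different, multi-index, SMC method in \cite{mismc}.

In this article we prove both theorems by a single argument. We write each estimator as a sum
over the levels of un-normalized particle measures applied to small functions, and we decompose
the \emph{whole sum} into orthogonal increments, one for each level. The smallness is then present
in the test functions from the start, so a crude upper bound on the semi-group is enough, and
there are no cross terms. The only unknown quantity left is the second moment of the
total mass of the particle measures. The total mass is itself a sum of the same type, so the
same inequality controls it.

The individual tools are known. The martingale decomposition for a single level
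is in \cite{dm:00} and \cite[Proposition 7.4.1]{delm:04}, and it is used in \cite{djlz} to
compute covariances. Lemma \ref{lem:Q} is a form of a standard estimate; see
\cite[Lemma 4.1]{cdg:11}. Closing a second moment inequality by absorbing a term into its
left-hand side is the device of \cite[Theorem 3.2]{schweizer:12}, which follows \cite{em:13};
martingale bounds for the second moment of the normalizing constant are also given in
\cite{wlh:16}. The one-step identity \eqref{eq:onestep} occurs in the proof of
\cite[Lemma 2.5]{schweizer:12}. The bounds of \cite{schweizer:12,wlh:16} are for a fixed sample
size and a single terminal time. Our contribution is the reduction of both theorems to
Proposition \ref{prop:main}, together with the sharper bounds that this gives. None of the
cited results is assumed in the proofs.

Section \ref{sec:est} recalls the algorithm and the two estimators. Section \ref{sec:theory}
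states the variance bounds, checks that they contain those of \cite{djlz}, and deduces the cost.
The variance bounds are proved in the appendix.

\section{Estimation}\label{sec:est}

\subsection{Notations}

We write $\mathcal{B}_b(E)$ for the bounded measurable functions $E\rightarrow\mathbb{R}$, with
norm $\|f\|_\infty=\sup_E|f|$. If $\mu$ is a finite measure and $Q$ a non-negative kernel, then
$\mu(f)=\int f\,d\mu$, $Qf(u)=\int f(v)Q(u,dv)$, and $\mu Q$ is the measure $f\mapsto\mu(Qf)$.
Empty sums equal $0$ and empty products equal $1$.

\subsection{Algorithm}

Set $G_l=\kappa_{l+1}/\kappa_l$ and, for $l\geq 1$, let $M_l$ be a Markov kernel with
$\eta_lM_l=\eta_l$. Fix positive integers $N_0,N_1,\dots$. Conditionally on the earlier levels, the
particles $U_l^1,\dots,U_l^{N_l}$ of level $l$ are i.i.d.~with law $\pi_l$, where
\begin{equation}\label{eq:alg}
\pi_0=\eta_0,\qquad
\pi_{l+1}(f)=\frac{\eta_l^N(G_l\,M_{l+1}f)}{\eta_l^N(G_l)},\qquad
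\eta_l^N(f)=\frac{1}{N_l}\sum_{i=1}^{N_l}f(U_l^i).
\end{equation}
That is, the particles of level $l$ are resampled multinomially with weights $G_l$ and then moved
by $M_{l+1}$. The superscript $N$ stands for all the sample sizes involved.

\subsection{Normalizing Constant}

The un-normalized measures and their particle approximations are
$$
\gamma_l=\frac{Z_l}{Z_0}\,\eta_l,\qquad
\gamma_l^N=\Big(\prod_{p=0}^{l-1}\eta_p^N(G_p)\Big)\eta_l^N .
$$
The two estimators of $\gamma_L(1)=Z_L/Z_0$ treated in \cite{djlz} are
$$
\gamma_L^N(1)=\prod_{p=0}^{L-1}\eta_p^N(G_p),\qquad
\tilde{\gamma}_L^N(1)=\eta_0^N(G_0)+\sum_{p=0}^{L-2}\gamma_p^N\big(G_p(G_{p+1}-1)\big).
$$
They use the particles up to levels $L-1$ and $L-2$ respectively.

\section{Theory}\label{sec:theory}

\subsection{Relative Variance Bounds}

We work under the two hypotheses of \cite{djlz}. Compactness of $E$, also assumed there, is not needed.

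\begin{hypA}\label{hyp:A}
For some $0<\underline{C}<\overline{C}<+\infty$, one has
$\underline{C}\leq\kappa_l(u)\leq\overline{C}$ for all $l\geq 0$ and $u\in E$.
\end{hypA}

\begin{hypA}\label{hyp:B}
For some $\rho\in(0,1)$, one has $M_l(u,A)\geq\rho M_l(v,A)$ for all $l\geq 1$, $u,v\in E$ and
$A\in\mathcal{E}$.
\end{hypA}

\noindent Put $R=\overline{C}/\underline{C}$, $K=R^2/\rho$ and
$$
\delta_l=\Big\|\frac{G_l}{\eta_l(G_l)}-1\Big\|_\infty,\qquad d_l=\|G_l-1\|_\infty .
$$
The next two results are proved in Appendices \ref{app:one} and \ref{app:two}.

\begin{theorem}\label{theo:one}
Assume (A\ref{hyp:A}-\ref{hyp:B}). If $L\geq 2$ and $\sum_{p=0}^{L-1}N_p^{-1}\leq (2K^2)^{-1}$, then
$$
\bbE\Big[\Big(\frac{\gamma_L^N(1)}{\gamma_L(1)}-1\Big)^2\Big]
\leq 2R^4K^2\sum_{p=0}^{L-1}\frac{1}{N_p}\Big(\sum_{q=p}^{L-1}\delta_q\Big)^2 .
$$
\end{theorem}

\begin{theorem}\label{theo:two}
Assume (A\ref{hyp:A}-\ref{hyp:B}). If $L\geq 2$ and $\sum_{p=0}^{L-2}N_p^{-1}\leq (2K^2)^{-1}$, then
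$$
\bbE\Big[\Big(\frac{\tilde{\gamma}_L^N(1)}{\gamma_L(1)}-1\Big)^2\Big]
\leq 4R^6K^2\Big(\frac{1}{N_0}+\sum_{p=0}^{L-2}\frac{1}{N_p}\Big(\sum_{q=p+1}^{L-1}d_q\Big)^2\Big).
$$
\end{theorem}

These imply the theorems of \cite{djlz}, with $c=2K^2$ and $C=8R^6K^2$.
Theorem 1 of that paper supposes $N_0\geq\dots\geq N_{L-1}>cL$, which gives our condition
on the sample sizes. Its bound is
$$
C\sum_{p=0}^{L-1}\frac{1}{N_p}\Big(\Big(\sum_{q=p}^{L-1}\delta_q\Big)^2+\delta_p\frac{p+1}{N_p}\Big),
$$
and Theorem \ref{theo:one} shows that the second summand can be omitted.
Theorem 2 of that paper supposes $N_0\geq\dots\geq N_{L-2}>c(L-1)$, which again gives our
condition. Its bound is
$$
C\Big(\frac{1}{N_0}+\sum_{2\leq q\leq p\leq L}\frac{q-1}{N_{q-2}}\,d_{p-1}d_{q-1}\Big).
$$
This follows from Theorem \ref{theo:two} on expanding the square, since for non-increasing sample sizes
\begin{align*}
\sum_{s=0}^{L-2}\frac{1}{N_s}\Big(\sum_{p=s+2}^{L}d_{p-1}\Big)^2
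&=\sum_{p,q=2}^{L}d_{p-1}d_{q-1}\sum_{s=0}^{\min\{p,q\}-2}\frac{1}{N_s}\\
&\leq 2\sum_{2\leq q\leq p\leq L}\frac{q-1}{N_{q-2}}\,d_{p-1}d_{q-1}.
\end{align*}

\subsection{Cost Analysis}

As in the cost analysis of \cite{djlz}, let $h_l=b^{-l}$ for some $b\geq 2$, let
$\gamma_\infty(1)>0$ be the limiting ratio of normalizing constants, and measure the cost by
${\rm COST}=\sum_pN_pC_p$, where $C_p$ is the work per particle of level $p$.

\begin{hypA}\label{hyp:C}
There are $\alpha,\beta,\zeta,C>0$ such that, for all $p\geq 0$:

(i) $|\gamma_p(1)/\gamma_\infty(1)-1|\leq Ch_p^\alpha$ and $C_p\leq Ch_p^{-\zeta}$;

(ii) $\delta_p^2\leq Ch_p^\beta$;

(iii) $d_p^2\leq Ch_p^\beta$.
\end{hypA}

\begin{corollary}\label{cor:cost}
Assume (A\ref{hyp:A},\ref{hyp:B},\ref{hyp:C}(i)(ii)) and $2\alpha\geq\min\{\beta,\zeta\}$.
There is a $C<+\infty$ such that, for each $\varepsilon\in(0,e^{-1})$, one can choose $L$ and
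$N_0,\dots,N_{L-1}$ with
$$
\bbE\Big[\Big(\frac{\gamma_L^N(1)}{\gamma_\infty(1)}-1\Big)^2\Big]\leq C\varepsilon^2,\qquad
{\rm COST}\leq C
\begin{cases}
\varepsilon^{-2}, & \text{if }\beta>\zeta,\\
\varepsilon^{-2}|\log\varepsilon|^2, & \text{if }\beta=\zeta,\\
\varepsilon^{-2-(\zeta-\beta)/\alpha}, & \text{if }\beta<\zeta.
\end{cases}
$$
With (iii) in place of (ii), the same is true of $\tilde{\gamma}_L^N(1)$.
\end{corollary}

In each case the bound is smaller by a factor $|\log\varepsilon|$ than that of
\cite[Corollaries 3.1 and 3.2]{djlz}. We use the standard allocation \cite{giles:08,giles:15},
with a small addition that enforces the condition on the sample sizes.

\begin{proof}[Proof of Corollary \ref{cor:cost}]
Let $L\geq 2$ be minimal with $h_L^\alpha\leq\varepsilon$, so that
$h_L\geq b^{-2}\varepsilon^{1/\alpha}$. For $0\leq p<L$ take
$$
N_p=\big\lceil\varepsilon^{-2}B_Lh_p^{(\beta+\zeta)/2}+4K^2(L-p)^2\big\rceil,
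\qquad B_L=\sum_{l=0}^{L-1}h_l^{(\beta-\zeta)/2}.
$$
Since $\sum_{j\geq 1}j^{-2}<2$, Theorems \ref{theo:one} and \ref{theo:two} apply. Under (ii),
respectively (iii), their inner sums are $\cO(h_p^{\beta/2})$, so the relative variance is at most
$C\sum_{p<L}h_p^\beta/N_p\leq C\varepsilon^2$. By (i),
$\gamma_L(1)/\gamma_\infty(1)=1+\cO(\varepsilon)$, and the error bound follows.

The series $\sum_{j\geq1}j^2b^{-j\zeta}$ converges, so
${\rm COST}\leq C(\varepsilon^{-2}B_L^2+h_L^{-\zeta})$. In the three cases $B_L$ is
$\cO(1)$, $\cO(|\log\varepsilon|)$ and $\cO(\varepsilon^{-(\zeta-\beta)/(2\alpha)})$.
Finally $h_L^{-\zeta}=\cO(\varepsilon^{-\zeta/\alpha})$, which is within the stated bound
because $2\alpha\geq\min\{\beta,\zeta\}$.
\end{proof}

\begin{rem}
Assumption (A\ref{hyp:B}) enters only through Lemma \ref{lem:Q}. If instead
$\Delta=\sum_{l\geq0}\delta_l<+\infty$, that lemma holds with $K=Re^\Delta$, because
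$$
Q_{p,q}1\leq\prod_{l=p}^{q-1}\|G_l\|_\infty\leq\frac{Z_q}{Z_p}\prod_{l=p}^{q-1}(1+\delta_l)\leq Re^{\Delta}.
$$
Both theorems then hold with this $K$, for arbitrary invariant kernels $M_l$. As
$\delta_l\leq 2Rd_l$, either of (ii) and (iii) makes $\Delta$ finite. Hence (A\ref{hyp:B}) can
be dropped from Corollary \ref{cor:cost}.
\end{rem}

\appendix

\section{Notations}

Let $Q_lf=G_{l-1}M_lf$ and $Q_{p,q}=Q_{p+1}\cdots Q_q$, with $Q_{p,p}$ the identity. Write
$W_p=\gamma_p^N(1)$, so that $W_0=1$ and $\gamma_p^N=W_p\eta_p^N$. Let $\mathscr{F}_p$ be generated
by the particles of levels $0,\dots,p$, with $\mathscr{F}_{-1}$ trivial; $W_p$ and $\pi_p$ are
$\mathscr{F}_{p-1}$-measurable. We have
\begin{equation}\label{eq:flow}
\gamma_pQ_{p+1}=\gamma_{p+1},\qquad \gamma_p^NQ_{p+1}=W_{p+1}\pi_{p+1}.
\end{equation}
The first identity follows from $\gamma_p(G_pf)=\gamma_{p+1}(f)$ and the invariance of
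$\eta_{p+1}$ under $M_{p+1}$. The second is a rewriting of \eqref{eq:alg}. Under (A\ref{hyp:A}), all
ratios $\kappa_p/\kappa_q$ and $Z_p/Z_q$ are at most $R$.

\section{Proofs for Theorem \ref{theo:one}}\label{app:one}

\begin{lemma}\label{lem:Q}
Assume (A\ref{hyp:A}-\ref{hyp:B}). Then $\|Q_{p,q}f\|_\infty\leq K\|f\|_\infty$ for all
$0\leq p\leq q$ and $f\in\mathcal{B}_b(E)$.
\end{lemma}

\begin{proof}
As $Q_{p,q}$ is non-negative and $K\geq 1$, it is enough to treat $f=1$ and $p<q$. Integrating
(A\ref{hyp:B}) against $\eta_l(du)$ gives $M_l(v,\cdot)\leq\eta_l/\rho$. Hence, by \eqref{eq:flow},
\[
Q_{p,q}1=G_p\,M_{p+1}(Q_{p+1,q}1)\leq\frac{R}{\rho}\,\eta_{p+1}(Q_{p+1,q}1)
=\frac{R}{\rho}\,\frac{Z_q}{Z_{p+1}}\leq K.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:main}
Assume (A\ref{hyp:A}-\ref{hyp:B}). If $n\geq 0$ and $\sum_{p=0}^nN_p^{-1}\leq(2K^2)^{-1}$, then for
all $f_0,\dots,f_n\in\mathcal{B}_b(E)$
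$$
\bbE\Big[\Big(\sum_{p=0}^n[\gamma_p^N-\gamma_p](f_p)\Big)^2\Big]
\leq 2R^2K^2\sum_{p=0}^n\frac{1}{N_p}\Big(\sum_{q=p}^n\|f_q\|_\infty\Big)^2 .
$$
\end{prop}

\begin{proof}
Set $H_p=\sum_{q=p}^nQ_{p,q}f_q$. Then $f_n=H_n$, and $f_p=H_p-Q_{p+1}H_{p+1}$ for $p<n$.
So \eqref{eq:flow} gives
$$
\gamma_p^N(f_p)=W_p\eta_p^N(H_p)-W_{p+1}\pi_{p+1}(H_{p+1}),
$$
the last term being absent for $p=n$. It also gives $\sum_{p=0}^n\gamma_p(f_p)=W_0\pi_0(H_0)$.
Summing over $p$,
$$
X:=\sum_{p=0}^n[\gamma_p^N-\gamma_p](f_p)=\sum_{p=0}^nW_p\,[\eta_p^N-\pi_p](H_p).
$$
The $p$-th term on the right is bounded and $\mathscr{F}_p$-measurable. Given $\mathscr{F}_{p-1}$, it
is $W_p$ times an average of $N_p$ i.i.d.~centered variables, each of variance at most
$\|H_p\|_\infty^2$. The terms are therefore centered and orthogonal. With
$m=\max_{0\leq p\leq n}\bbE[W_p^2]$, Lemma \ref{lem:Q} yields
\begin{equation}\label{eq:key}
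\bbE[X]=0,\qquad
\bbE[X^2]\leq mK^2\sum_{p=0}^n\frac{1}{N_p}\Big(\sum_{q=p}^n\|f_q\|_\infty\Big)^2 .
\end{equation}

It remains to bound $m$, which does not depend on $f_0,\dots,f_n$ and is finite since
$W_p\leq R^p$. For $k\leq n$, apply \eqref{eq:key} with $f_k=1$ and all the other functions zero.
Then $X=W_k-\gamma_k(1)$, so
$$
\bbE[W_k^2]\leq\gamma_k(1)^2+mK^2\sum_{p=0}^k\frac{1}{N_p}\leq R^2+\frac{m}{2}.
$$
Maximizing over $k$ gives $m\leq 2R^2$, and \eqref{eq:key} becomes the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:one}]
For $0\leq p\leq L-1$ let
$$
f_p=\frac{1}{\gamma_p(1)}\Big(\frac{G_p}{\eta_p(G_p)}-1\Big),
$$
so that $\gamma_p(f_p)=0$ and $\|f_p\|_\infty\leq R\delta_p$. Since $\gamma_p^N(G_p)=W_{p+1}$ and
$\gamma_p(1)\eta_p(G_p)=\gamma_{p+1}(1)$,
\begin{equation}\label{eq:onestep}
\gamma_p^N(f_p)=\frac{W_{p+1}}{\gamma_{p+1}(1)}-\frac{W_p}{\gamma_p(1)}.
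\end{equation}
These terms add up to $\gamma_L^N(1)/\gamma_L(1)-1$. Apply Proposition \ref{prop:main} with $n=L-1$.
\end{proof}

\section{Proofs for Theorem \ref{theo:two}}\label{app:two}

\begin{proof}[Proof of Theorem \ref{theo:two}]
Take $n=L-2$ and $f_p=G_p(G_{p+1}-1)+\mathbf{1}_{\{p=0\}}G_0$. By definition
$\sum_{p=0}^n\gamma_p^N(f_p)=\tilde{\gamma}_L^N(1)$, while
$$
\sum_{p=0}^n\gamma_p(f_p)=\frac{Z_1}{Z_0}+\sum_{p=0}^{L-2}\frac{Z_{p+2}-Z_{p+1}}{Z_0}=\gamma_L(1).
$$
Moreover $\|f_p\|_\infty\leq R(d_{p+1}+\mathbf{1}_{\{p=0\}})$, so
$$
\Big(\sum_{q=p}^n\|f_q\|_\infty\Big)^2\leq
2R^2\Big(\mathbf{1}_{\{p=0\}}+\Big(\sum_{q=p+1}^{L-1}d_q\Big)^2\Big).
$$
Apply Proposition \ref{prop:main} and divide by $\gamma_L(1)^2\geq R^{-2}$.
\end{proof}

\end{document}
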